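# The Sample Cost of Sketching for Tree Tensor Network States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Hur, Khoo and Ying estimate a tree tensor network state in $d$ variables from a sketch of the empirical distribution, using roughly $d^2/\epsilon^2$ samples. In total variation, roughly $d/\epsilon^2$ raw samples suffice. We show that the gap is a cost of sketching itself. For every $\delta>0$, there is a class of well-conditioned binary models of bond dimension two on which any additive sketch of polynomial size, with any decoder, needs either $d^{2-\delta}/\epsilon^2$ samples or $d^{2-\delta}/\epsilon^2$ bits. Up to logarithms and the factor $d^\delta$, the Markov sketch attains the first bound and storing the data attains the second. The same models can be learned from $O(d/\epsilon^2)$ samples by two rounds of sketches of nearly linear size.

## 1. Introduction

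Sketching methods for density estimation read the data once. Given independent samples $X^{(1)},\dots,X^{(N)}$ from a distribution $p^\star$ in $d$ discrete variables, they form
$$Y=\sum_{i=1}^N f(X^{(i)}) \tag{1}$$
for a function $f$ chosen in advance, and then recover a tensor network from $Y$ alone. The TTNS-Sketch algorithm of Tang, Hur, Khoo and Ying [1] does this for tree tensor network states (TTNS). On a tree of bounded degree, with sketch functions of bounded size, $Y$ has $O(d)$ entries. The sample bound in [1] is $d^2/\epsilon^2$, up to logarithms and condition numbers.

The model has only $O(d)$ parameters, and the framework leaves the sketch functions free. One might therefore hope that better sketch functions, a larger sketch, or a better decoder would give a sample bound linear in $d$. We prove that they do not. In total variation, the exponent two cannot be lowered for all well-conditioned models until the sketch is nearly as large as a raw data set that would solve the problem.

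### 1.1. Comparison with existing sample complexity bounds

Sketching was developed for tensor train densities in [2] and for hierarchical tensors in [3]. The estimator of [4] is designed for perturbations of a mean-field density. The guarantees in these works are upper bounds. A quadratic dependence on the number of variables also appears in the analysis of the spectral method for hidden Markov models [5].

The lower bounds we know of are of a different kind. Order $d/\epsilon^2$ samples are needed already for product distributions [6]. A bound of the same order is proved in [7] for sketch tomography of matrix product states. Such bounds hold for all estimators, so they cannot detect a loss caused by sketching. The quadratic bound of [8] concerns selecting a tree for a misspecified model. In [9], short windows of observations are shown to be insufficient for certain hidden Markov models with many states.

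In our examples the tree is known, the model is exact, and local marginals determine it stably. The function $f$ is arbitrary, so the bounds also cover the generalized moments of compressive learning [10].

### 1.2. Comparison with communication and memory lower bounds

Barnes, Han and Özgür [11], and Barnes and Özgür [12], bound the Fisher information of a message by its length or its mutual information with the data. We use this idea in Lemma 12. Pettie and Wang [13] compare Fisher information with entropy for mergeable cardinality sketches.

Separations between interactive and non-interactive learning are known under privacy or communication constraints on each sample [14, 15, 16]. From the masked parity problem of [14] we borrow the idea of a key that must be learned before the right query can be asked. Dividing an information budget among independent blocks follows the direct-sum method of [17].

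These results do not give our bound. A sketch with $d$ bits can hold a whole binary sample, so the implied constraint on each sample is vacuous. A memory bound cannot give it either, since our hard models are easy for a streaming algorithm with nearly linear memory. The proof has to use the additive form of (1).

### 1.3. Main contribution

Let $B$ be the number of bits in the sketch.

1. For every $\delta>0$ and every polynomial bound on $B$, all sketches have worst-case error at least of order $\min\{1,\ d^{1-\delta}/\sqrt{N+B}\}$ (Theorem 8). This holds on every tree of bounded degree, with binary variables, bond dimension two, and condition numbers independent of $d$.
2. With condition numbers that are also independent of $\delta$, accuracy $\epsilon$ requires $NB\gtrsim d^3/\epsilon^2$ up to logarithms (Theorem 9). For sketches with $O(d)$ entries, the rate $d^2/\epsilon^2$ of [1] is therefore optimal up to logarithms.
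3. We determine the optimal error as a function of $N$ and $B$, up to the factor $d^\delta$ and a logarithm (Corollary 15). It is
$$\min\Big\{1,\ \sqrt{d/N}+d/\sqrt{N+B}\Big\}.$$
4. One adaptive choice of sketch function removes the loss on the hard models (Proposition 16).

### 1.4. Outline

Section 2 defines the models and the sketches. Section 3 constructs the hard family, and Section 4 proves the lower bounds. Section 5 shows that they are tight and treats the entrywise norm used in [1]. Two auxiliary proofs are in the appendices.

## 2. Introduction to additive sketches

Throughout, $T=([d],E)$ is a tree of maximal degree at most $\Delta$, where $\Delta\ge2$. For a tensor, $\|\cdot\|_1$ is the sum of the absolute values of the entries. For a matrix, $\|\cdot\|$ is the spectral norm and $\sigma_r(\cdot)$ is the $r$-th largest singular value.

### 2.1. Notation for TTNS

**Definition 1.** (Bond dimensions and edge marginals) Let $p$ be a distribution on $[n]^d$. Removing an edge $e$ splits the variables into two groups. The *bond dimension* $r_e$ is the rank of $p$ viewed as a matrix indexed by these groups. We write $M_e$ for the $n\times n$ matrix of joint probabilities at the two endpoints of $e$.

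The $r_e$ are the smallest bond dimensions of a TTNS representation of $p$ over $T$ [1]. The *Markov sketch* of [1] records, for each vertex $k$, the empirical marginal $\hat Z_k$ on $k$ and its neighbors. We consider models for which this sketch is well conditioned.

**Condition 1.** (Local conditioning) For every edge $e$, one has $\sigma_{r_e}(M_e)\ge\sigma$.

Let $\mathcal D(T,n,\sigma)$ be the class of distributions satisfying Condition 1, where $0<\sigma\le 1$. In this class $r_e\le n$. The next lemma, proved in Appendix A, shows that our lower bounds are not caused by the condition numbers in [1].

**Lemma 2.** For $p\in\mathcal D(T,n,\sigma)$ and the Markov sketch, the constants $L$ and $\zeta_k$ in the sample complexity theorem of [1] satisfy $L=1$ and $\min_k\zeta_k\ge c(n,\Delta,\sigma)>0$.

### 2.2. Notation for sketches

**Definition 3.** (Additive sketch) An *additive sketch* is a map $f$ from $[n]^d$ to a commutative monoid $(G,+)$. Write $Y_M=\sum_{i\le M}f(X^{(i)})$. The sketch *has $B$ bits at sample size $N$* if, for each $M\le N$, the sum $Y_M$ has at most $2^B$ possible values. A *decoder* is any map from $G$ to real tensors on $[n]^d$.

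The definition includes integer counters, modular sums and maxima. It does not require $f$ to be local, recursive or efficiently computable. The Markov sketch has at most $n^{\Delta+1}d\log_2(N+1)$ bits.

**Definition 4.** (Sketched minimax risk) Set
$$R_\sigma(N,B)=\inf\ \sup_{p\in\mathcal D(T,n,\sigma)}\ \mathbb E\,\|\hat p(Y_{N'})-p\|_1 .$$
The infimum is over $1\le N'\le N$, sketches with $B$ bits at sample size $N'$, and decoders $\hat p$. The sketch and decoder may share randomness that is independent of the data.

Some limit on precision is necessary, because one exact real number can encode the whole histogram. Real-valued sketches enter through the following observation.

**Lemma 5.** (Finite precision) Let $f:[n]^d\to[-1,1]^m$ and $0<\gamma\le1$. Suppose a decoder has risk at most $\epsilon$ on $\mathcal D(T,n,\sigma)$ whenever its input is within $\gamma$ of $Y_N/N$ in every entry. Then $R_\sigma(N,\,m\log_2(3N/\gamma))\le\epsilon$.

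*Proof.* Round the entries of $f$ toward zero to multiples of $\gamma$. The empirical mean moves by at most $\gamma$. Each entry of the rounded sum has at most $2N/\gamma+1$ possible values. ∎

For $N\ge d$, a sketch with $O(d)$ bounded entries, read to precision $N^{-O(1)}$, thus corresponds to $B=O(d\log N)$.

## 3. Main idea of the lower bound

We use only two letters of the alphabet, and call them $\pm1$.

### 3.1. Construction of the hard family

Fix an integer $a\ge1$ and a number $\tau\in[0,1/2]$, and assume $d\ge2\Delta(a+1)$. Let $w\ge1$ be the largest integer with $\Delta(aw+1)2^w\le d$. Put
$$b=2^w,\qquad \ell=aw+1,\qquad \Theta=e^{\tau\ell}.$$
We have $2^{w+2}\le d$, and maximality of $w$ gives $d<2a\Delta(w+2)b$. Hence
$$\frac{d}{2a\Delta\log_2d}\le b\le d,\qquad \ell\le a\log_2d. \tag{2}$$

The tree contains $b$ disjoint connected sets of $\ell$ vertices, which we call *blocks*. To find one, root the tree and take a lowest vertex whose subtree has at least $\ell$ vertices. This subtree has at most $\Delta\ell$ vertices. Remove it from the tree and prune it to size $\ell$. Since $d\ge\Delta\ell b$, this can be done $b$ times.

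In each block, call one variable $y$ the *flag*. Divide the others into $w$ groups of size $a$, and denote them by $z_{c,v}$ for $c\in[w]$ and $v\in[a]$. Let $\mu$ be the uniform distribution on the variables of a block.

**Definition 6.** (Hard family) Each block has distribution $\frac12(\mu+\pi)$, where $\pi$ is a product distribution determined by the *type* of the block.

- In a *decoy*, whose type is written $\circ$, every variable has mean $\tau$ under $\pi$. The block distribution is denoted $q_\circ$.
- An *active* block has type $(u,\rho)$, with a *key* $u=(v_c,s_c)_{c\in[w]}\in([a]\times\{\pm1\})^w$ and a *rate* $\rho\in[0,1/(2b)]$. Under $\pi$, each $z_{c,v_c}$ equals $s_c$, the other $z$ variables have mean $\tau$, and $y=-1$ with probability $\rho$. The block distribution is denoted $q_{u,\rho}$.

For a vector of types $t=(t_1,\dots,t_b)$, let $p_t$ be the product of the block distributions and the uniform distribution on the remaining variables.

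In an active block $j$, consider the event
$$E_j=\{y=-1,\ \ z_{c,v_c}=s_c\text{ for all }c\},\qquad \mathbb P(E_j)=\frac1{4b}+\frac{\rho_j}2\le\frac1{2b}. \tag{3}$$
These events are so rare that errors in their probabilities add up linearly in total variation.

**Lemma 7.** The hard family has the following properties.

(i) If $\tau>0$, then $p_t\in\mathcal D(T,n,\tau^2/12)$. Its bond dimensions are two inside the blocks and one elsewhere, for every $t$.

(ii) If $a=1$ and $\tau=0$, then $p_t\in\mathcal D(T,n,1/24)$, with bond dimensions at most two.

(iii) If $t$ and $t'$ have the same decoys and keys, then $\|p_t-p_{t'}\|_1\ge\frac14\sum_j|\rho_j-\rho_j'|$.

The proof is in Section 4.3.

### 3.2. Why a fixed sketch fails

This subsection is motivation only. Accuracy $\epsilon$ requires estimating a typical rate to within about $\epsilon/b$. If the key is known, one counts the occurrences of $E_j$. The count has variance about $N/b$, so $N\approx b/\epsilon^2$ suffices.

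A small sketch, fixed before the key is known, cannot keep a counter for every candidate event. Its counters mix $E_j$ with common events and have variance about $N$. This suggests $N\approx b^2/\epsilon^2$.

The difficulty in proving this is that the samples reveal the key, so a general $B$-bit summary could count the right event. Additivity rules this out. An active block dominates a multiple of a decoy, so a fraction of the samples can be regarded as having a decoy in that position. Those samples carry no key, and their contribution to (1) does not depend on the other samples. If about half of the blocks really are decoys, this contribution also cannot favor the block in question over the other decoys.

## 4. Sample complexity lower bound for additive sketches

The two main results follow. Both hold for every $n\ge2$ and every tree of maximal degree at most $\Delta$.

**Theorem 8.** (Samples or bits) For every $\delta\in(0,1)$ and $C\ge1$ there is $\sigma=\sigma(\delta,C)\in(0,1/2)$ with the following property. If $d\ge d_0(\Delta,\delta,C)$, $N\ge1$ and $1\le B\le d^C$, then
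$$R_\sigma(N,B)\ge\frac1{1500}\min\Big\{1,\ \frac{d^{1-\delta}}{\sqrt{N+B}}\Big\}.$$
The bound already holds on a subclass of binary distributions that all have the same bond dimensions $r_e\le2$.

In particular, knowing the bond dimensions when designing the sketch does not help.

**Theorem 9.** (Absolute conditioning) If $N,B\ge d\ge4\Delta$, then
$$R_{1/24}(N,B)\ge\frac1{1500}\min\Bigg\{1,\ \sqrt{\frac{d^3}{12\Delta^3\,NB\,\log_2^3d}}\Bigg\}.$$

For $B=O(d\log N)$ and fixed $\Delta$, Theorem 9 shows that accuracy $\epsilon<1/1500$ requires $N\log^4N=\Omega(d^2/\epsilon^2)$.

Section 4.1 states two lemmas on Fisher information. Section 4.2 derives both theorems from them, and Section 4.3 proves the lemmas.

### 4.1. Preliminaries

Fix a sketch with $B\ge1$ bits at sample size $N$.

**Definition 10.** (Fisher information of a sketch) Let $p$ be a strictly positive distribution on $\{\pm1\}^d$, and let $h$ be a tensor whose entries sum to zero. With samples drawn from $p$, set
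$$F_M(p;h)=\mathbb E\Bigg[\Big(\mathbb E\Big[\sum_{i\le M}\frac{h(X^{(i)})}{p(X^{(i)})}\ \Big|\ Y_M\Big]\Big)^2\Bigg].$$

Suppose $p+\rho h$ is strictly positive for $0\le\rho\le\bar\rho$, and let $Q_\rho$ be the law of $Y_N$ under it. The logarithmic derivative of $Q_\rho$ is the conditional expectation in Definition 10, taken at $p+\rho h$. Cauchy–Schwarz gives
$$\mathrm{TV}(Q_0,Q_{\bar\rho})\le\frac12\int_0^{\bar\rho}\sqrt{F_N(p+\rho h;h)}\,d\rho. \tag{4}$$

The first lemma is the only place where additivity is used.

**Lemma 11.** (Domination) Let $p$ and $\nu$ be strictly positive distributions with $p\ge\lambda\nu$, where $0<\lambda<1$. Then
$$F_N(p;h)\le\lambda^{-2}\,\mathbb E_M F_M(\nu;h),\qquad M\sim\mathrm{Binomial}(N,\lambda).$$

The derivative $\dot q_u=\partial_\rho q_{u,\rho}$ does not depend on $\rho$. Given $t$, let $h_{j,u}$ be the tensor obtained from $p_t$ by replacing the factor of block $j$ with $\dot q_u$. It depends on $t$ only through the other types, which we denote by $t_{-j}$. For an integer $J\ge0$, put
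$$D_J=\sum_{0\le k<J}\binom wk,\qquad \Gamma=ND_J+\frac{NB}{a^Jb}+B(\ell+\ln N). \tag{5}$$

**Lemma 12.** (Information about a random key) For every $t$, every $M\le N$ and every $J\ge0$,
$$\frac1b\sum_{j:\,t_j=\circ}\mathbb E_u\,F_M(p_t;h_{j,u})\le64\,\Theta^7\,\Gamma,$$
where $u$ is a uniformly random key.

### 4.2. Derivation of the lower bound

**Theorem 13.** (Explicit bound) For every $J\ge0$, every scheme allowed in Definition 4 satisfies
$$\sup_t\ \mathbb E\|\hat p-p_t\|_1\ge\frac1{1500}\min\Big\{1,\ \frac{b}{\Theta^5\sqrt\Gamma}\Big\}.$$

*Proof.* We bound the average risk under a prior that does not depend on the sketch or the decoder, so we may fix their randomness. Since $\Gamma$ increases with $N$, we may also assume $N'=N$. Put
$$\eta=\min\Big\{\frac12,\ \frac b{23\,\Theta^5\sqrt\Gamma}\Big\}.$$
Choose the types independently. Each block is a decoy with probability $1/2$. Otherwise it has a uniform key and, independently, a rate uniform in $\{0,\eta/b\}$.

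Reveal the decoys and keys to the decoder. Among the type vectors in the support of the prior that agree with them, choose $\hat t$ to minimize $\|\hat p-p_{\hat t}\|_1$. The triangle inequality and Lemma 7(iii) give
$$\|\hat p-p_t\|_1\ge\tfrac12\|p_{\hat t}-p_t\|_1\ge\frac\eta{8b}\,\#\{j\text{ active}:\hat\rho_j\ne\rho_j\}.$$

We now apply Assouad's argument. Let $V_j=V_j(t_{-j},u)$ be the total variation distance between the laws of $Y_N$ for $t_j=(u,0)$ and $t_j=(u,\eta/b)$. Given $t_{-j}$ and that block $j$ is active with key $u$, any guess of its rate is wrong with probability at least $(1-V_j)/2$. Therefore
$$\mathbb E\|\hat p-p_t\|_1\ge\frac\eta{32}\Big(1-\frac1b\sum_j\mathbb E_{t_{-j},u}V_j\Big). \tag{6}$$

We have $q_{u,\rho}\ge\mu/2$ and $q_\circ\le\Theta\mu$, so $q_{u,\rho}\ge q_\circ/(2\Theta)$. Apply (4), and then Lemma 11 with $\lambda=1/(2\Theta)$ and $\nu=p_{(t_{-j},\circ)}$. This gives
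$$V_j^2\le\frac{\eta^2\Theta^2}{b^2}\ \mathbb E_M F_M\big(p_{(t_{-j},\circ)};h_{j,u}\big).$$
The event $t_j=\circ$ has probability $1/2$ and is independent of $t_{-j}$. Hence, by Lemma 12,
$$\frac1b\sum_j\mathbb EV_j^2\le\frac{2\eta^2\Theta^2}{b^2}\ \mathbb E_{t,M}\Big[\frac1b\sum_{j:\,t_j=\circ}\mathbb E_uF_M(p_t;h_{j,u})\Big]\le\frac{128\,\eta^2\Theta^9\Gamma}{b^2}\le\frac14.$$
By Cauchy–Schwarz, the average in (6) is at most $1/2$. The risk is thus at least $\eta/64$, and $64\cdot23<1500$. ∎

*Proof (of Theorem 8).* Choose $\kappa\in(0,1/2)$ with binary entropy $H_2(\kappa)\le\delta/2$. Set
$$a=\lceil4^{C/\kappa}\rceil,\qquad\tau=\frac\delta{20a},\qquad\sigma=\frac{\tau^2}{12},\qquad J=\lceil\kappa w\rceil.$$
By Lemma 7(i), the hard family lies in $\mathcal D(T,n,\sigma)$ and has fixed bond dimensions. For large $d$, the three terms of $\Gamma$ are bounded as follows.

- The entropy bound for binomial sums gives $D_J\le2^{H_2(\kappa)w}\le d^{\delta/2}$.
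- By (2), $b\ge\sqrt d$. Thus $a^J\ge b^{2C}\ge B$, and the second term is at most $N$.
- Since $\ln(N/B)\le N/B$, the third term is at most $N+B(\ell+\ln B)\le N+Bd^{\delta/2}$.

So $\Gamma\le3d^{\delta/2}(N+B)$. By (2), we also have $\Theta^5\le d^{\delta/(4\ln2)}\le d^{0.37\delta}$. Consequently
$$\frac b{\Theta^5\sqrt\Gamma}\ge\frac{d^{1-0.62\delta}}{2\sqrt3\,a\Delta\,(\log_2d)\sqrt{N+B}}\ge\frac{d^{1-\delta}}{\sqrt{N+B}}$$
for large $d$. Theorem 13 completes the proof. ∎

*Proof (of Theorem 9).* Take $a=1$, $\tau=0$ and $J=0$, so that $\Theta=1$ and $D_J=0$. Since $N\ge d\ge8$, we have $\ln N\le(N/d)\ln d$. Together with (2), this gives
$$\Gamma\le(2\Delta+2)\frac{NB\log_2d}d\le3\Delta\frac{NB\log_2d}d.$$
Now apply Theorem 13, the lower bound on $b$ in (2), and Lemma 7(ii). ∎

### 4.3. Proof of results

*Proof (of Lemma 7).* The blocks are connected, so removing an edge that lies in no block splits none of them. Such an edge has $r_e=1$. Its marginal is an outer product of two probability vectors on two letters, so $\sigma_1(M_e)\ge1/2$.

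An edge inside a block has $r_e\le2$, because the block is a mixture of two product distributions. Let $\theta,\theta'$ be the means of its endpoints under $\pi$. In the orthonormal basis formed by the functions $1/\sqrt2$ and $x/\sqrt2$,
$$M_e=\frac14\begin{pmatrix}2&\theta'\\ \theta&\theta\theta'\end{pmatrix}.$$
The determinant is $\theta\theta'/16$ and the norm is at most $3/4$. Hence $\sigma_2(M_e)\ge|\theta\theta'|/12$.

An active flag has mean $1-2\rho\ge1/2$ under $\pi$. So all means have modulus at least $\tau$, which proves (i). If $a=1$ and $\tau=0$, then $|\theta\theta'|\ge1/2$ in active blocks, and decoys are uniform. This proves (ii).

For (iii), let $A_0$ be the event that none of the events $E_j$ occurs, and let $A_j$ be the event that only $E_j$ occurs. Let $o_j=p_t(E_j)/(1-p_t(E_j))$, and define $o_j'$ in the same way from $t'$. By (3) and independence,
$$p_t(A_j)=o_j\,p_t(A_0),\qquad p_t(A_0)\ge\tfrac12,\qquad\sum_jo_j'\le1,\qquad|o_j-o_j'|\ge\tfrac12|\rho_j-\rho_j'|.$$
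The events $A_0,A_1,\dots$ are disjoint, so
$$p_t(A_0)\sum_j|o_j-o_j'|\le\sum_j|p_t(A_j)-p_{t'}(A_j)|+|p_t(A_0)-p_{t'}(A_0)|\sum_jo_j'\le\|p_t-p_{t'}\|_1.$$
This proves (iii). ∎

*Proof (of Lemma 11).* Write $p=\lambda\nu+(1-\lambda)\nu'$, where $\nu'$ is a distribution. Generate sample $i$ by drawing $I_i\sim\mathrm{Bernoulli}(\lambda)$, and then sampling from $\nu$ if $I_i=1$ and from $\nu'$ otherwise. Put
$$S=\frac1\lambda\sum_{i\le N}I_i\,\frac{h(X^{(i)})}{\nu(X^{(i)})}.$$
Given the samples, $I_i$ has mean $\lambda\nu(X^{(i)})/p(X^{(i)})$. So the conditional expectation of $S$ given the samples is $\sum_i(h/p)(X^{(i)})$, and
$$F_N(p;h)=\mathbb E\big(\mathbb E[S\mid Y_N]\big)^2.$$

Let $\mathcal H$ be the $\sigma$-field generated by all the $I_i$, the samples with $I_i=0$, and the partial sum $\sum_{i:I_i=1}f(X^{(i)})$. By additivity, $Y_N$ is $\mathcal H$-measurable. Jensen's inequality gives
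$$F_N(p;h)\le\mathbb E\big(\mathbb E[S\mid\mathcal H]\big)^2.$$
Given the $I_i$, the $M=\sum_iI_i$ marked samples are independent draws from $\nu$, and they are independent of the unmarked ones. The right-hand side therefore equals $\lambda^{-2}\mathbb E_MF_M(\nu;h)$. ∎

*Proof (of Lemma 12).* The samples are drawn from $p_t$. The index $j$ ranges over decoys, and $(y_{ij},z_{ij})$ denotes block $j$ of sample $i$.

*Step 1: the score.* Define
$$g_u(z)=\prod_c(1+s_cz_{c,v_c}),\qquad\omega(z)=\prod_{c,v}(1+\tau z_{c,v}),\qquad\alpha_u=\prod_c(1+\tau s_c)^{-1}.$$
Then $0<\omega\le\Theta$ and $\alpha_u\le(1-\tau)^{-w}\le\Theta^2$. Since $z_{c,v_c}=s_c$ wherever $g_u\ne0$,
$$q_{u,\rho}=\tfrac12\mu+\tfrac12\big(1+(1-2\rho)y\big)\,\alpha_ug_u\omega\mu,\qquad\dot q_u=-y\,\alpha_ug_u\omega\mu.$$
Put $\xi=y\omega\mu/(2\Theta q_\circ)$. As $q_\circ\ge\mu/2$, we have $|\xi|\le1$. Summing $\xi q_\circ$ over $y$ shows that $\mathbb E_{q_\circ}[\xi\mid z]=0$. With $\xi_{ij}=\xi(y_{ij},z_{ij})$,
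$$\frac{h_{j,u}}{p_t}(X^{(i)})=-2\Theta\,\alpha_u\,g_u(z_{ij})\,\xi_{ij}.$$

Let $\mathcal G$ be generated by all coordinates of the $M$ samples except the decoy flags. Set $m_{ij}=\mathbb E[\xi_{ij}\mid Y_M,\mathcal G]$, which does not depend on $u$. By Jensen's inequality,
$$F_M(p_t;h_{j,u})\le4\Theta^6\ \mathbb E\Big(\sum_im_{ij}\,g_u(z_{ij})\Big)^2. \tag{7}$$

*Step 2: the bit budget.* Given $\mathcal G$, the variable $\xi_{ij}$ is a centered function of $y_{ij}$ bounded by one. Pinsker's inequality gives $\mathbb Em_{ij}^2\le2I(y_{ij};Y_M\mid\mathcal G)$, with information measured in nats. The flags are independent given $\mathcal G$, so
$$\sum_{i,j}\mathbb Em_{ij}^2\le2I\big((y_{ij})_{i,j};Y_M\mid\mathcal G\big)\le2H(Y_M)\le2B. \tag{8}$$

*Step 3: averaging over the key.* Let $\mathcal S$ be the family of subsets of $[w]\times[a]$ with at most one element in each group. Write $z^S=\prod_{(c,v)\in S}z_{c,v}$. Then
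$$\mathbb E_u\,g_u(z)g_u(z')=\prod_c\Big(1+\frac1a\sum_vz_{c,v}z'_{c,v}\Big)=\sum_{S\in\mathcal S}a^{-|S|}z^S(z')^S.$$
Split the vector $(a^{-|S|/2}z^S)_{S\in\mathcal S}$ into the part $\phi(z)$ with $|S|<J$ and the part $\psi(z)$ with $|S|\ge J$. The family $\mathcal S$ has $\binom wka^k$ sets of size $k$, so $\|\phi(z)\|^2=D_J$ and $\|\psi(z)\|^2\le b$. Moreover,
$$\mathbb E_u\Big(\sum_im_{ij}g_u(z_{ij})\Big)^2=\Big\|\sum_im_{ij}\phi(z_{ij})\Big\|^2+\Big\|\sum_im_{ij}\psi(z_{ij})\Big\|^2. \tag{9}$$

*Step 4: low degrees.* For fixed $j$, the vectors $\xi_{ij}\phi(z_{ij})$ are independent and centered. By Jensen's inequality,
$$\mathbb E\Big\|\sum_im_{ij}\phi(z_{ij})\Big\|^2\le\mathbb E\Big\|\sum_i\xi_{ij}\phi(z_{ij})\Big\|^2\le ND_J. \tag{10}$$

*Step 5: high degrees.* Let $W_j=\sum_i\psi(z_{ij})\psi(z_{ij})^\top$, a matrix of dimension at most $2^\ell$. The monomials $z^S$ are orthonormal under $\mu$, and $q_\circ\le\Theta\mu$. Hence $\|\mathbb EW_j\|\le\Theta Na^{-J}$.

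We use the following consequence of the matrix Chernoff inequality [18, Theorem 5.1.1]. If $W$ is a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$, then
$$\mathbb P(\|W\|\ge\Lambda)\le De^{-\Lambda/b}\qquad\text{whenever }\Lambda\ge e^2\|\mathbb EW\|.$$
Take $\Lambda=8\Theta Na^{-J}+2b(\ell+\ln N)$. Since $b\le2^\ell$, we get
$$\mathbb P(\|W_j\|\ge\Lambda)\le2^\ell e^{-2\ell}N^{-2}\le\frac1{bN^2}.$$
The last term in (9) is at most $\|W_j\|\sum_im_{ij}^2$, and it never exceeds $bN^2$. Therefore
$$\mathbb E\Big\|\sum_im_{ij}\psi(z_{ij})\Big\|^2\le\Lambda\sum_i\mathbb Em_{ij}^2+1. \tag{11}$$

Sum (10) and (11) over the decoys, divide by $b$, and apply (8). The result is at most
$$ND_J+\frac{16\,\Theta NB}{a^Jb}+4B(\ell+\ln N)+1\le16\,\Theta\,\Gamma.$$
By (7) and (9), the lemma follows. ∎

## 5. Tightness of the lower bound

### 5.1. Matching upper bounds

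The next proposition uses standard methods and is proved in Appendix B. Part (i) is a total variation version of the guarantee in [1], without the normalization by core norms, in the spirit of [5].

**Proposition 14.** There is $C_1=C_1(n,\Delta,\sigma)$ such that the following hold on $\mathcal D(T,n,\sigma)$, for $d\ge2$.

(i) The Markov sketch has a decoder with risk at most $C_1d/\sqrt N$.

(ii) The full histogram, which is an additive sketch with $Nd\log_2n$ bits, has a decoder with risk at most $C_1\sqrt{d\ln d/N}$.

**Corollary 15.** (Optimal error for given samples and bits) Take $\delta$, $C$, $\sigma$ and $d$ as in Theorem 8, and suppose $n^{\Delta+1}d\log_2(N+1)\le B\le d^C$. Put
$$\epsilon^\star=\min\Big\{1,\ \sqrt{\frac dN}+\frac d{\sqrt{N+B}}\Big\}.$$
Then, with $c>0$ absolute and $C_2=C_2(n,\Delta,\sigma)$,
$$c\,d^{-\delta}\,\epsilon^\star\le R_\sigma(N,B)\le C_2\sqrt{\ln d}\ \epsilon^\star.$$

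*Proof.* The class contains all binary product distributions. Their minimax risk from raw samples has order $\min\{1,\sqrt{d/N}\}$, by [6] applied to the empty graph. Together with Theorem 8, this gives the lower bound.

For the upper bound, the zero tensor has error one. If $B\le N$, use Proposition 14(i). If $B>N$, use Proposition 14(ii) with $N'=\min\{N,\lfloor B/(d\log_2n)\rfloor\}$ samples. ∎

Up to these factors, the best strategy is always either the Markov sketch or storing as many samples as fit.

### 5.2. Two rounds of sketching

**Proposition 16.** Fix $a$ and $\tau$, and let $N\ge d$. Every $p_t$ in Definition 6 can be estimated with risk $O(\sqrt{d/N})$ from two additive sketches of $O(d\log N)$ bits. They are applied to disjoint halves of the data, and the second is chosen after seeing the first.

*Proof.* Let $N_1=\lfloor N/2\rfloor$. The first sketch records the sum of each variable. A $z$ variable has mean $s_c/2$ if it is a key position of an active block, and mean $\tau/2\in[0,1/4]$ otherwise. By Hoeffding's inequality, all empirical means have error less than $1/8$, except with probability $2de^{-N_1/128}$. In that case they identify all decoys and keys.

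The second sketch counts the events $E_j$. Invert (3) and clip the result to $[0,1/(2b)]$. This gives $\mathbb E|\hat\rho_j-\rho_j|\le\sqrt{2/(bN_1)}$. Since $\|\dot q_u\|_1=1$, the fitted product has error at most $\sum_j|\hat\rho_j-\rho_j|$. The total risk is at most
$$\sqrt{2b/N_1}+4de^{-N_1/128}=O\big(\sqrt{d/N}\big).\qquad∎$$

### 5.3. Remarks on the entrywise norm

The formal theorem of [1] bounds $\|\hat p-p\|_\infty/\prod_k|||G_k|||$. Here $|||G_k|||$ is the largest spectral norm of a slice of the core $G_k$ at a fixed value of $x_k$. In this norm the exponent two is optimal for an elementary reason, even with raw samples.

**Proposition 17.** For every estimator based on $N$ raw samples, there is a binary product distribution $p$ with
$$\mathbb E\,\frac{\|\hat p-p\|_\infty}{\prod_k|||G_k|||}\ge\frac1{24}\min\Big\{1,\frac d{\sqrt N}\Big\}.$$

*Proof.* Let $\theta=\frac13\min\{1/d,1/\sqrt N\}$, and let $p_s(x)=\prod_k(1+\theta s_kx_k)/2$ for $s\in\{\pm1\}^d$. All bond dimensions are one, so the denominator equals $P=\|p_s\|_\infty$, which does not depend on $s$.

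If $s$ and $s'$ differ in $H$ places, evaluation at $x=s$ gives
$$\|p_s-p_{s'}\|_\infty\ge P(1-e^{-2\theta H})\ge P\theta H.$$
Flipping one sign changes the law of the data by at most $3N\theta^2\le1/3$ in relative entropy, and hence by at most $1/2$ in total variation. Assouad's argument, as in Theorem 13, gives normalized risk at least $\theta d/8$. ∎

## 6. Conclusion

The quadratic sample bound of TTNS-Sketch is optimal in two senses. In the entrywise norm of [1], no estimator improves it. In total variation, raw samples allow a nearly linear bound, but no fixed sketch of substantially subquadratic size lowers the exponent for all well-conditioned models. A general improvement therefore requires a sketch that depends on the data, a further pass over the samples, or stronger assumptions on the model.

In Theorem 8 the conditioning depends on $\delta$ and $C$. We have not determined the exact trade-off at a fixed $\sigma$ for sketches of superlinear size, nor the optimal dependence on the degree and the bond dimension.

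## Appendix A. Proof of Lemma 2

Root the tree, and write $\mathcal C(k)$ and $\mathcal P(k)$ for the children and parent of $k$. Let $Z_k$ be the marginal of $p$ with rows $(x_{\mathcal C(k)},x_k)$ and columns $x_{\mathcal P(k)}$. For non-root $k$, let $M_k$ be the marginal with rows $x_k$ and columns $x_{\mathcal P(k)}$, and let $r_k$ be the bond dimension of that edge. Then $M_k=s_kZ_k$, where $s_k$ sums over $x_{\mathcal C(k)}$ and $\|s_k\|\le n^{\Delta/2}$.

Let $Z_k=U_k\Sigma_kV_k^\top$ be the compact SVD. In [1], the cores solve $A_kG_k=B_k$, where $A_k=\bigotimes_{v\in\mathcal C(k)}s_vU_v$. The right-hand side $B_k$ is $U_k$ away from the root and $Z_k$ at the root. The constants $\zeta_k$ are bounded below in terms of $\Delta$, lower bounds on $\sigma_{r_k}(Z_k)$ and $|||G_k|||$, and upper bounds on $\|A_k^\dagger\|$ and $\prod_{v\in\mathcal C(k)}\|s_v\|$. We check each of these.

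The matrix $Z_k$ has rank at most $r_k$, and $M_k=s_kZ_k$ gives $\sigma_{r_k}(Z_k)\ge\sigma n^{-\Delta/2}$. Since $\|Z_k\|\le1$, the same identity gives $\sigma_{r_k}(s_kU_k)\ge\sigma$. Hence $A_k$ has full column rank, and
$$\|A_k^\dagger\|\le\sigma^{-\Delta},\qquad\|A_k\|\le\prod_{v\in\mathcal C(k)}\|s_v\|\le n^{\Delta^2/2}.$$
The tensor $B_k$ has unit columns or is a probability table, so it has an entry of modulus at least $n^{-\Delta-1}$. Thus $|||G_k|||\ge n^{-\Delta-1-\Delta^2/2}$.

Finally, one sample contributes to $\hat Z_k$ a matrix with a single entry equal to one, so $L=1$. ∎

## Appendix B. Proof of Proposition 14

*Part (i).* Keep the notation of Appendix A. Define cores $H_k=Z_kM_k^\dagger$ for non-root $k$, and $H_k=Z_k$ at the root. The column index of $H_v$ is contracted with the index $x_v$ in the core of its parent.

Fix a non-root $v$. Factor the unfolding of $p$ at its parent edge as $P=\Phi\Psi$, with inner dimension $r_v$. Let $S$ and $S'$ be the marginalizations for which $M_v=(S\Phi)(\Psi S')$. Both factors have rank $r_v$, so $M_v^\dagger=(\Psi S')^\dagger(S\Phi)^\dagger$. It follows that
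$$(PS')\,M_v^\dagger\,(SP)=P.$$
Let $W$ be any set of vertices outside the subtree of $v$. Marginalizing this identity shows that $H_v$ maps the marginal on $\{v\}\cup W$ to the marginal on $\mathcal C(v)\cup\{v\}\cup W$.

Now let $U$ be a connected set with top vertex $k$, and add its vertices one at a time from the top. By induction, the contraction of the cores in $U$ is the marginal of $p$ on $U$ and its neighbors, multiplied by $M_k^\dagger$ if $k$ is not the root. Its $\ell_1$ norm is therefore at most $K=n^2/\sigma$. For $U=[d]$, the contraction is $p$.

Let $\hat M_k$ be the empirical edge marginal, and obtain $\tilde M_k$ by deleting its singular values below $\sigma/2$. By Weyl's inequality, each deleted value is at most $\|\hat M_k-M_k\|$. Thus $\|\tilde M_k-M_k\|\le2\|\hat M_k-M_k\|$. Set $\hat H_k=\hat Z_k\tilde M_k^\dagger$, and $\hat H_k=\hat Z_k$ at the root.

For any two matrices of the same shape, Wedin's bound [19] states that
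$$\|A^\dagger-A'^\dagger\|\le3\max\{\|A^\dagger\|,\|A'^\dagger\|\}^2\,\|A-A'\|.$$
Also $\mathbb E\|\hat Z_k-Z_k\|_1\le\sqrt{n^{\Delta+1}/N}$. Together these give $\mathbb E\|\hat H_k-H_k\|_1=O(N^{-1/2})$, with a constant depending only on $n,\Delta,\sigma$.

Let $\tilde p$ be the contraction of the $\hat H_k$. Expand $\tilde p-p$ according to the nonempty set $U'$ of vertices that carry the factor $\hat H_k-H_k$. The complement of $U'$ has at most $\Delta|U'|$ connected components, and $\|\cdot\|_1$ is submultiplicative under contraction. Hence
$$\|\tilde p-p\|_1\le\prod_k\big(1+K^\Delta\|\hat H_k-H_k\|_1\big)-1\le e^\Xi-1,\qquad\Xi=K^\Delta\sum_k\|\hat H_k-H_k\|_1.$$

Output $\tilde p$ if $\|\tilde p\|_1\le3$, and zero otherwise. The error is at most $2\Xi$ when $\Xi\le1$, and it is always at most $4$. The risk is thus at most $4\,\mathbb E\Xi=O(d/\sqrt N)$.

*Part (ii).* The histogram of $M\le N$ samples has at most $n^{dN}$ possible values. A difference of two members of $\mathcal D(T,n,\sigma)$ is a TTNS with bond dimensions at most $2n$, and so has at most $dn(2n)^\Delta$ parameters.

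By [20, Theorem 2], the tensors of a network with $d$ cores and $m$ parameters, viewed as functions of their indices, form a class of pseudo-dimension $O(m\log d)$. The sets $\{x:p(x)>p'(x)\}$, for $p,p'\in\mathcal D(T,n,\sigma)$, therefore have VC dimension $V=O(d\log d)$. When these sets have VC dimension $V$, the minimum distance estimate of Yatracos has $\ell_1$ risk $O(\sqrt{V/N})$ on the class [21]. That estimate is a function of the histogram. ∎
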